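# Sparse One-Time Sensing Decrypts at the Donoho–Tanner Threshold With Logarithmic Row Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse one-time sensing (S-OTS) cryptosystem of Cho and Yu encrypts a $K$-sparse plaintext of length $N$ with a randomly permuted block-diagonal sign matrix having $q$ nonzero entries per row. We ask how much ciphertext length this sparsity costs, compared with a dense Gaussian matrix. We show that $1+\varepsilon$ times the Gaussian (Donoho–Tanner) number of measurements suffices for exact noiseless decryption once $q$ is of order $(N/K)\log N$. This holds in every orthonormal basis for plaintexts with random signs, and for every sparse plaintext in the Haar and Daubechies-4 bases, where the restricted isometry property can fail. With $M$ measurements, $q$ of order $(N/M)\log^2N$ gives the same conclusion for every sparse plaintext in the cosine and Hadamard bases. When $K$ is proportional to $N$, we prove a matching converse for random signs and for wavelets, and show that the order $\log N$ is optimal. Finally, we construct a basis and a plaintext that require $q=\Omega(K)$, so that the basis and the signs cannot both be arbitrary.

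## I. Introduction

Compressed sensing (CS) recovers $\mathbf x\in\mathbb R^N$ from $M<N$ measurements $\mathbf y=\mathbf\Phi\mathbf x$ when $\boldsymbol\alpha=\mathbf\Psi\mathbf x$ has only $K$ nonzero entries in an orthonormal basis $\mathbf\Psi$. For a dense Gaussian $\mathbf\Phi$, $l_1$-minimization has a sharp threshold $M_*\le 2K\log(eN/K)$ that does not depend on $\mathbf\Psi$ [1]–[3].

Keeping $\mathbf\Phi$ secret turns measurement into encryption. To make this cheap, Cho and Yu [4] introduced the S-OTS cryptosystem, whose matrix has $q\ll N$ nonzero entries per row and is used only once. Their recovery guarantee, taken from [5], rests on the restricted isometry property (RIP). It requires $M\gtrsim\mu^2K\log^2K\log^3N$, where $\mu=\sqrt N\max|\psi_{k,j}|$, and is therefore empty for wavelets, where $\mu^2\asymp N$. Yet they observed that decryption was about as good as with a dense matrix, even for wavelets.

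For block-diagonal matrices, Eftekhari *et al.* [6] obtained the RIP from $M\gtrsim\min\{\mu^2,N/q\}K\log^2K\log^2N$. The guarantees for related sparse matrices in [7] and [8] also lose logarithmic factors.

Sharp thresholds are known for dense matrices with independent entries [9], [10]. Dudeja *et al.* [11] proved universality of regularized least squares for randomly signed matrices whose columns have inner products at most $N^{-1/2+o(1)}$, which excludes very sparse matrices in a localized basis. A criterion on the row-space projection was applied to Fourier matrices and frames in [12]. The closest work is that of Monajemi and Donoho [13], who studied thresholds of block-diagonal matrices in the identity basis. Their formulas point to the scale $q\asymp\log N$. However, they rely on the separation of $l_1$-minimization into one problem per block, which a general $\mathbf\Psi$ destroys.

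In this paper, we ask *for which row weights and which plaintexts the S-OTS cryptosystem needs no more measurements than a Gaussian matrix*. Table I summarizes the positive answers. For wavelets, the relevant quantity turns out to be $\|\mathbf\Psi^T\operatorname{sign}(\boldsymbol\alpha)\|_\infty$, which is bounded although $\mu$ is large.

**Table I.** Sufficient conditions for decryption.

| Plaintext | Order of $M$ in [4] | $M$ here | Order of $q$ here |
|---|---|---|---|
| Any basis, random signs | $\mu^2K\log^2K\log^3N$ | $(1+\varepsilon)M_*$ | $(N/K)\log N$ |
| Haar or Daubechies-4, any signs | more than $N$ | $(1+\varepsilon)M_*$ | $(N/K)\log N$ |
| Cosine or Hadamard, any signs | $K\log^2K\log^3N$ | $(1+\varepsilon)M_*$ | $(N/M)\log^2N$ |

Our method does not require the decoder to separate. If all blocks but one are frozen, decryption fails exactly when the kernel of the remaining block hits a certain convex cone. This event has a sharp threshold, which lets us replace the kernels, one at a time, by circular cones.

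Section II describes the system model. Section III gives the recovery guarantees, and Section IV shows their limits. Section V concludes, and the longer proofs are in the Appendix.

## II. System Model

### A. Notations

We write $\|\cdot\|$ for the $l_2$-norm, or the operator norm of a matrix. A *Bernoulli* vector or matrix has independent uniform $\pm1$ entries. All cones are closed and convex. Two cones *meet* if they share a nonzero point. The projection onto a closed convex set $\mathcal T$ is $\Pi_{\mathcal T}$. The statistical dimension of a cone is $\delta(\mathcal T)=\mathbb E\|\Pi_{\mathcal T}\mathbf h\|^2$, where $\mathbf h$ always denotes a standard Gaussian vector independent of the cryptosystem and the plaintext. Positive constants $C,c$ may change from line to line.

### B. The S-OTS Cryptosystem

Let $N=\eta q$ and $M=\eta d$ with integers $\eta\ge1$ and $1\le d<q$. As in [4], the keystream is modeled as truly random. Up to scaling and the order of the rows, the ciphertext of [4] is
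$$\mathbf\Phi\mathbf x=(\mathbf A_1\mathbf x_1,\dots,\mathbf A_\eta\mathbf x_\eta).$$
Here the secret permutation gives a uniformly random partition of $\{1,\dots,N\}$ into blocks $B_1,\dots,B_\eta$ of size $q$, and $\mathbf x_b$ is the restriction of $\mathbf x$ to $B_b$. The $\mathbf A_b$ are independent $d\times q$ Bernoulli matrices.

Let $\boldsymbol\alpha=\mathbf\Psi\mathbf x$ have support $I$, with $1\le|I|=K<N$, and sign vector $\mathbf s\in\{0,\pm1\}^N$. We consider two plaintext models, each with a *peak parameter* $\nu$.

- **A1)** The plaintext is fixed, and $\nu=\max\{1,\|\mathbf\Psi^T\mathbf s\|_\infty\}$.
- **A2)** The support is fixed, $\mathbf s_I$ is Bernoulli and independent of $\mathbf\Phi$, and $\nu=1$.

Since $\mathbf\Phi$ is renewed for each plaintext, there is no need for one matrix to recover all plaintexts.

### C. Reliability Measures

Decryption *succeeds* if $\boldsymbol\alpha$ is the unique minimizer of $\|\boldsymbol\alpha'\|_1$ subject to $\mathbf\Phi\mathbf\Psi^T\boldsymbol\alpha'=\mathbf\Phi\mathbf x$. Let $\mathrm P_{\rm fail}$ be the probability that it does not. Put $\mathcal W=\{\mathbf w\in[-1,1]^N:\mathbf w_I=\mathbf s_I\}$ and
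$$f(\mathbf v)=\max_{\mathbf w\in\mathcal W}\langle\mathbf w,\mathbf\Psi\mathbf v\rangle=\langle\mathbf s,\mathbf\Psi\mathbf v\rangle+\|(\mathbf\Psi\mathbf v)_{I^c}\|_1 .$$
The function $f$ is convex and $\sqrt N$-Lipschitz. For $t>0$ we have $\|\boldsymbol\alpha+t\mathbf\Psi\mathbf v\|_1\ge\|\boldsymbol\alpha\|_1+tf(\mathbf v)$, with equality for small $t$. Hence decryption fails exactly when $\ker\mathbf\Phi$ meets the cone $\mathcal D=\{f\le0\}$.

For $g\sim\mathcal N(0,1)$, define
$$J_\kappa(\lambda)=\kappa(1+\lambda^2)+(1-\kappa)\,\mathbb E(|g|-\lambda)_+^2,\qquad \rho_*(\kappa)=\min_{\lambda\ge0}J_\kappa(\lambda).$$
Then $\rho_*$ is the Donoho–Tanner curve in the form given in [3], and $M_*=N\rho_*(K/N)$.

## III. Reliability Analysis

### A. Replacing the Blocks

We begin with a single block. Lemma 1 is a form of the success theorem of Oymak and Tropp [10]. We prove it because we need an error relative to $d$ and an exponentially small probability.

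**Lemma 1.** For $\gamma\in(0,1)$, there are $C,c$ depending only on $\gamma$ with the following property. If $\mathbf A$ is a $d\times q$ Bernoulli matrix and $\mathcal T\subseteq\mathbb R^q$ is a cone with $\delta(\mathcal T)\le(1-\gamma)d$, then $\Pr[\ker\mathbf A\text{ meets }\mathcal T]\le Ce^{-cd}$.

*Proof:* See Appendix B.

The next lemma transfers a comparison for one block to all blocks, however they are coupled.

**Lemma 2.** Fix the partition and a cone $\mathcal C\subseteq\mathbb R^N$. Let $\mathcal L_b,\mathcal L'_b\subseteq\mathbb R^{B_b}$ be independent random cones such that
$$\Pr[\mathcal L_b\text{ meets }\mathcal T]\le\Pr[\mathcal L'_b\text{ meets }\mathcal T]+\chi$$
for every $b$ and every fixed cone $\mathcal T$. Then
$$\Pr\Big[\prod_b\mathcal L_b\text{ meets }\mathcal C\Big]\le\Pr\Big[\prod_b\mathcal L'_b\text{ meets }\mathcal C\Big]+\eta\chi .$$

*Proof:* Replace the factors one at a time. At step $b$, condition on the other factors, and let $\mathcal C'$ be the cone of those $\mathbf v\in\mathcal C$ that satisfy their constraints. If some nonzero $\mathbf v\in\mathcal C'$ has $\mathbf v_b=\mathbf 0$, the product meets $\mathcal C$ both before and after the replacement.

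Otherwise, compactness gives $\|\mathbf v_b\|\ge c\|\mathbf v\|$ on $\mathcal C'$ for some $c>0$, so $\mathcal T=\{\mathbf v_b:\mathbf v\in\mathcal C'\}$ is a closed convex cone. The product meets $\mathcal C$ exactly when its $b$-th factor meets $\mathcal T$. Thus each step costs at most $\chi$. ∎

For $\omega>0$, define the product of circular cones
$$\mathcal H(\omega)=\{\mathbf v:\langle\mathbf h_b,\mathbf v_b\rangle\ge\omega\|\mathbf v_b\|\text{ for all }b\}.$$
Its $b$-th factor meets a cone $\mathcal T$ exactly when $\|\Pi_{\mathcal T}\mathbf h_b\|\ge\omega$. For Gaussian matrices, such constraints arise from Gordon's comparison [14] and its multi-block versions [15].

**Lemma 3.** Let $\gamma\in(0,\frac12)$ and $\omega^2=(1-2\gamma)d$. With $C,c$ depending only on $\gamma$,
$$\mathrm P_{\rm fail}\le\Pr[\mathcal H(\omega)\text{ meets }\mathcal D]+C\eta e^{-cd}.$$

*Proof:* Condition on the partition and the signs, and take a cone $\mathcal T\subseteq\mathbb R^{B_b}$. If $\delta(\mathcal T)\le(1-\gamma)d$, then $\ker\mathbf A_b$ meets $\mathcal T$ with probability at most $Ce^{-cd}$ by Lemma 1. Otherwise, F1 of Appendix A gives $(\mathbb E\|\Pi_{\mathcal T}\mathbf h_b\|)^2\ge(1-\gamma)d-1$, and then $\Pr[\|\Pi_{\mathcal T}\mathbf h_b\|\ge\omega]\ge1-Ce^{-cd}$. In both cases the hypothesis of Lemma 2 holds with $\chi=Ce^{-cd}$. ∎

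### B. Arbitrary Bases and Wavelets

Theorem 1 is our main guarantee. It assumes no asymptotic relation between $K$ and $N$.

**Theorem 1.** For $\varepsilon\in(0,1)$, there are $C,c$ depending only on $\varepsilon$ such that the following holds for every orthonormal $\mathbf\Psi$, under A1 or A2. If $M\ge(1+\varepsilon)M_*$, then
$$\mathrm P_{\rm fail}\le C\,\frac Nq\exp\Big(-\frac{c\,qK}{\nu^2N}\Big).$$

*Proof:* See Appendix C.

**Corollary 1.** Let $\mathbf\Psi$ be the Haar or periodized Daubechies-4 (D4) basis, or the Kronecker square of either. If $M\ge(1+\varepsilon)M_*$ and $q\ge C(N/K)\log N$, where $C=C(\varepsilon)$, then every $K$-sparse plaintext has $\mathrm P_{\rm fail}\le1/N$.

*Proof:* We have $\nu\le\max_j\|\mathbf\Psi\mathbf e_j\|_1$, where $\mathbf e_j$ is the $j$-th unit vector. One filtering and downsampling step multiplies the $l_1$-norm by at most $\beta$, the larger of the absolute sums of the even and the odd filter taps. For both Haar filters $\beta=1/\sqrt2$, and for both D4 filters $\beta=(1+\sqrt3)/(2\sqrt2)<1$. With $n$ levels,
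$$\nu\le\beta+\dots+\beta^n+\beta^n\le\beta/(1-\beta).$$
A Kronecker square at most squares this bound. Now apply Theorem 1. ∎

**Remark 1.** The RIP cannot give Corollary 1. The kernel of $\mathbf\Phi$ always contains a nonzero vector with at most $d+1$ nonzero entries, and hence at most $(d+1)(1+\log_2N)$ nonzero Haar coefficients. For $q=O(\log N)$, the RIP therefore fails at order $O(\log^2N)$, while Corollary 1 allows $K\asymp N$.

**Remark 2.** With $M\asymp M_*$ and $q\asymp(N/K)\log N$, the product $\mathbf\Phi\mathbf x$ takes $qM=O(N\log N\log(eN/K))$ additions and sign bits, compared with $MN$ for a dense matrix.

### C. Incoherent Bases

In the cosine and Hadamard bases, $\nu$ can be of order $K/\sqrt N$. These bases and their Kronecker squares have $\mu\le2$, and Theorem 2 covers all their sign patterns.

**Theorem 2.** For $\varepsilon\in(0,1)$, there is $C=C(\varepsilon)$ such that every $K$-sparse plaintext has $\mathrm P_{\rm fail}\le3/N$, provided that
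$$M\ge(1+\varepsilon)M_*,\qquad q\ge C\mu^2\log N,\qquad d\ge C\log^2N .$$

*Proof:* See Appendix D.

## IV. Limits of Reliable Decryption

### A. Ciphertext Length

Theorem 3 shows that $M_*$ in Theorem 1 is the true threshold.

**Theorem 3.** Let $N\to\infty$ with $K/N\to\kappa\in(0,1)$ and $M/N\to\rho\in(0,\rho_*(\kappa))$. Assume A1 or A2 with bounded $\nu$. If $q\ge C\log N$ for a suitable $C=C(\kappa,\rho)$, then $\mathrm P_{\rm fail}\to1$.

*Proof:* See Appendix E.

The function $\rho_*$ is concave, hence continuous on $(0,1)$. Theorems 1 and 3 thus give the phase transition.

**Corollary 2.** Let $K/N\to\kappa$ and $M/N\to\rho$, both in $(0,1)$, with $\rho\ne\rho_*(\kappa)$. Suppose that the signs are random, or that $\mathbf\Psi$ is a basis of Corollary 1. If $q\ge C(\kappa,\rho)\log N$, then
$$\mathrm P_{\rm fail}\to\begin{cases}0,&\rho>\rho_*(\kappa),\\1,&\rho<\rho_*(\kappa).\end{cases}$$

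### B. Row Weight

For $K\asymp N$, Theorem 1 shows that $q\gtrsim\nu^2\log N$ suffices. Theorem 4 shows that neither factor can be removed, even at compression ratios close to one.

**Theorem 4.** Fix $\bar\rho<1$.

(a) Let $\mathbf\Psi$ be the one-dimensional Haar basis, $K/N\to\kappa\in(0,1)$, and $d\le q-2$. If $q\le c(\kappa)\log N$, there is a support on which $\mathrm P_{\rm fail}\to1$ for all signs.

(b) For all integers $1\le n\le K<N$, there are a basis and a $K$-sparse plaintext with $\nu^2=n$ such that $\mathrm P_{\rm fail}\ge1-Ce^{-cq}$ whenever $M\le\bar\rho N$ and $q\le cn$. Here $C,c$ depend only on $\bar\rho$.

*Proof:* (a) Take a dyadic interval $Q$ with $K/2\le|Q|\le K$. Let the support include the $|Q|-1$ wavelets inside $Q$, which span the zero-sum vectors on $Q$. If some block lies in $Q$, then $d+1<q$ gives a nonzero zero-sum kernel vector $\mathbf v$ on that block. It satisfies $f(-\mathbf v)=-f(\mathbf v)$, so decryption fails.

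Expose the blocks in order. Each of the first $\lfloor K/(4q)\rfloor$ lies in $Q$ with conditional probability at least $(K/(4N))^q\ge N^{-1/2}$, for small $c(\kappa)$. The probability that none does tends to zero.

(b) Let $\mathbf\Psi=\mathbf U\oplus\mathbf I_{N-n}$, where $\mathbf U$ is orthogonal with first column $n^{-1/2}(1,\dots,1)^T$. Let $\boldsymbol\alpha$ be the indicator of $\{1,\dots,K\}$. Then $\nu=\sqrt n$ and
$$f(\mathbf v)\le\sqrt n\,v_1+\sum_{j>n}|v_j|.$$
In the block containing coordinate 1, let $\mathbf a$ be the column of that coordinate and let $\mathbf A'$ consist of the other columns. By F6 of Appendix A, with probability at least $1-Ce^{-cq}$, the equation $\mathbf A'\mathbf u=\mathbf a$ has a solution with $\|\mathbf u\|\le C$. The kernel vector equal to $(-1,\mathbf u)$ on this block and zero elsewhere has $f\le-\sqrt n+C\sqrt q<0$. ∎

## V. Conclusion

For random signs in any basis, and for all signs in the bases tested in [4], the S-OTS cryptosystem decrypts from $1+\varepsilon$ times the Gaussian number of measurements at nearly linear encryption cost. For random signs and wavelets at proportional sparsity, its phase transition is exactly the Donoho–Tanner curve, and $\log N$ is the optimal order of the row weight.

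These results concern exactly sparse plaintexts and noiseless ciphertexts, and they make no claim about secrecy. We have not optimized the constants, so they do not certify a particular small value such as $q=32$. We have also not proved a converse for $K=o(N)$ or for unbounded $\nu$.

## Appendix

### A. Standard Facts

- **F1** [16, Thms. 3.20, 5.6]. We have $\operatorname{Var}F(\mathbf h)\le\mathbb E\|\nabla F(\mathbf h)\|^2$. If $F$ is $L$-Lipschitz, then $\Pr[F-\mathbb EF\ge u]\le e^{-u^2/(2L^2)}$.
- **F2** [16, Thms. 3.17, 6.10]. For convex $F$ and Bernoulli $\mathbf a$, we have $\operatorname{Var}F(\mathbf a)\le4\mathbb E\|\nabla F(\mathbf a)\|^2$. If $F$ is also $L$-Lipschitz, then $\operatorname{Var}F\le4L^2$ and $\Pr[F-\mathbb EF\ge u]\le e^{-u^2/(8L^2)}$.
- **F3** ([17, Thm. 4] and Chernoff's bound). Let $Z$ be a sum of $q$ numbers sampled without replacement from a list in $[0,L]$. Then $\operatorname{Var}Z\le qL^2$. For $m\ge\mathbb EZ$ and $0<\gamma\le1$, we have $\Pr[Z\ge(1+\gamma)m]\le e^{-\gamma^2m/(3L)}$.
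- **F4** [18, Thm. 9.4.7]. There are absolute $C,c$ such that, if $m\ge C\delta(\mathcal T)$, the kernel of a Bernoulli matrix with $m$ rows meets the cone $\mathcal T$ with probability at most $2e^{-cm}$.
- **F5** [3, Thm. I]. If $\delta(\mathcal T)\ge d+u$ with $u>0$, the kernel of a $d\times q$ standard Gaussian matrix meets $\mathcal T$ with probability at least $1-4e^{-u^2/(8q)}$.
- **F6** [19, Thm. 1.1]. For $\bar\rho<1$, there is $c>0$ such that a $d\times n$ Bernoulli matrix with $d\le\bar\rho n$ has $d$-th singular value at least $c\sqrt n$ with probability at least $1-2e^{-cn}$.

We also use Chebyshev's association inequality: an increasing and a decreasing function of one random variable have nonpositive covariance.

### B. Proof of Lemma 1

We first show that one Bernoulli row $\mathbf a$ removes almost one unit of statistical dimension. Precisely, there are $R\ge1$ and $\delta_0$, depending only on $\gamma$, such that every cone with $\delta=\delta(\mathcal T)\ge\delta_0$ satisfies
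$$\mathbb E\min\{\delta(\mathcal T)-\delta(\mathcal T\cap\mathbf a^\perp),R\}\ge1-\gamma/4.\tag{1}$$

Write $\Pi=\Pi_{\mathcal T}$ and
$$G(\mathbf x)=\|\Pi\mathbf x\|^2=\max_{\mathbf v\in\mathcal T}\big(2\langle\mathbf x,\mathbf v\rangle-\|\mathbf v\|^2\big).$$
Then $G$ is convex and $\nabla G=2\Pi$. Fix an integer $n\ge1$ and assume $\delta\ge2n^2$. For $u\in n^{-1}\mathbb Z\cap[-n,n]$, set $t=u/\sqrt\delta$ and
$$X=\langle\mathbf a,\Pi\mathbf h\rangle/\sqrt\delta,\qquad Q_u=G(\mathbf h-t\mathbf a)-G(\mathbf h)+2uX .$$
Strong concavity of the maximand gives
$$Q_u\ge\|\Pi(\mathbf h-t\mathbf a)-\Pi\mathbf h\|^2.\tag{2}$$
On $\mathbf a^\perp$, the maximand is the same for $\mathbf h$ and $\mathbf h-t\mathbf a$. Hence
$$W:=G(\mathbf h)-\|\Pi_{\mathcal T\cap\mathbf a^\perp}\mathbf h\|^2\ge\max\{0,\,2uX-Q_u\}.\tag{3}$$

*Step 1: The mean of $Q_u$.* The density of $h_j-ta_j$, divided by that of $\mathcal N(0,(1-t^2)^{-1})$, is proportional to $e^{-t^2x^2/2}\cosh(tx)$. This decreases in $|x|$, whereas the even part of a convex function increases in $|x|$. By association, replacing $h_j-ta_j$ by this Gaussian cannot decrease the mean of a convex function (a special case of [20]). Doing so in each coordinate gives $\mathbb EG(\mathbf h-t\mathbf a)\le\delta/(1-t^2)$. Therefore
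$$\mathbb EQ_u\le u^2/(1-t^2)=u^2+O_n(1/\delta).$$

*Step 2: Decorrelation.* Let $\phi_u(x)=(1-n|x-u|)_+$. As a function of $\mathbf a$, $Q_u$ is convex with gradient $-2t(\Pi(\mathbf h-t\mathbf a)-\Pi\mathbf h)$. By F2 and (2),
$$\operatorname{Var}_{\mathbf a}Q_u\le16t^2\,\mathbb E_{\mathbf a}Q_u .$$
As a function of $\mathbf h$, $\mathbb E_{\mathbf a}Q_u$ has gradient $2\mathbb E_{\mathbf a}(\Pi(\mathbf h-t\mathbf a)-\Pi\mathbf h)$. By F1 and (2), its variance is at most $4\mathbb EQ_u$. Also, $\mathbb E_{\mathbf a}\phi_u(X)$ is $(n/\sqrt\delta)$-Lipschitz in $\mathbf h$, because $\mathbb E|\langle\mathbf a,\mathbf v\rangle|\le\|\mathbf v\|$. Its variance is thus at most $n^2/\delta$. Conditioning on $\mathbf h$ and using Cauchy–Schwarz,
$$|\operatorname{Cov}(\phi_u(X),Q_u)|\le\big(4|t|+2n/\sqrt\delta\big)\sqrt{\mathbb EQ_u}=O_n(\delta^{-1/2}).$$

*Step 3: Proof of (1).* The sum $\sum_u\phi_u$ is at most one, and equals one on $[-n,n]$. Take $R=4n^2$, so that $2uX\le R$ whenever $\phi_u(X)>0$. By (3) and Steps 1 and 2,
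$$\begin{aligned}\mathbb E\min\{W,R\}&\ge\sum_u\mathbb E\,\phi_u(X)(2uX-Q_u)\\&\ge\sum_u\mathbb E\,\phi_u(X)\big(X^2-(X-u)^2\big)-O_n(\delta^{-1/2})\\&\ge\mathbb E[X^2\mathbf 1_{|X|\le n}]-n^{-2}-O_n(\delta^{-1/2}).\end{aligned}$$
Here $\mathbb EX^2=1$. Since $\operatorname{Var}G(\mathbf h)\le4\delta$ by F1, we have $\mathbb EX^4\le3\mathbb EG(\mathbf h)^2/\delta^2\le15$. The last line is therefore at least $1-16n^{-2}-O_n(\delta^{-1/2})$. Choose $n$ and then $\delta_0$ large. As $\mathbb E_{\mathbf h}W=\delta(\mathcal T)-\delta(\mathcal T\cap\mathbf a^\perp)$, Jensen's inequality gives (1).

*Step 4: Iteration.* We may assume that $d$ is large. Let $\mathcal T_i$ be the intersection of $\mathcal T$ with the kernel of the first $i$ rows, and let $m=\lfloor(1-\gamma/2)d\rfloor$. Put $Y_i=\min\{\delta(\mathcal T_{i-1})-\delta(\mathcal T_i),R\}$ if $\delta(\mathcal T_{i-1})\ge\delta_0$, and $Y_i=1$ otherwise. Then $Y_i\in[0,R]$, and its mean given the earlier rows is at least $1-\gamma/4$.

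If $\delta(\mathcal T_m)\ge\delta_0$, then $\sum_{i\le m}Y_i\le(1-\gamma)d$. This is below $(1-\gamma/4)m$ by at least $\gamma d/4-1$, so it has probability at most $e^{-cd}$ by Azuma's inequality. If $\delta(\mathcal T_m)<\delta_0$, apply F4 to $\mathcal T_m$ and the remaining $d-m\ge\gamma d/2$ rows. ∎

### C. Proof of Theorem 1

We use the residual from the usual computation of the Gaussian threshold [3], [21]. For $\lambda\ge0$, put
$$\mathbf g=\mathbf\Psi\mathbf h,\qquad\boldsymbol\xi=\mathbf g-\Pi_{\lambda\mathcal W}\mathbf g,\qquad\mathbf z=\mathbf\Psi^T\boldsymbol\xi.\tag{4}$$
Thus $\xi_k=g_k-\lambda s_k$ on $I$, and $\xi_k=\operatorname{sign}(g_k)(|g_k|-\lambda)_+$ off $I$. These entries are independent. Under A1, they have variance at most one and $\mathbb E\mathbf z=-\lambda\mathbf\Psi^T\mathbf s$. Under A2, they are centered with variance at most $1+\lambda^2$. In both cases,
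$$\mathbb Ez_j^2\le L:=\nu^2(1+\lambda^2),\qquad\mathbb E\|\mathbf z\|^2=NJ_{K/N}(\lambda).\tag{5}$$

Let $\lambda$ minimize $J_{K/N}$. Then $K(1+\lambda^2)\le M_*\le M$, so that
$$d\ge d/L\ge qK/(\nu^2N).\tag{6}$$
Take $\gamma=\varepsilon/10$ and $\omega^2=(1-2\gamma)d$, and note that
$$(1+\gamma)/(1+\varepsilon)<1-2\gamma.\tag{7}$$

The partition is independent of $\mathbf z$. By F3, for each $b$,
$$\sum_{j\in B_b}\mathbb Ez_j^2\le(1+\gamma)d/(1+\varepsilon)$$
except with probability $e^{-cd/L}$. Fix a partition for which this holds. The norm $\|\mathbf z_b\|$ is 1-Lipschitz in $\mathbf h$, and $\mathbb E_{\mathbf h}\|\mathbf z_b\|$ is convex and $\lambda$-Lipschitz in $\mathbf s_I$. By F1, F2 and (7), $\Pr[\|\mathbf z_b\|\ge\omega]\le2e^{-cd/L}$. Hence $\max_b\|\mathbf z_b\|<\omega$ except with probability $3\eta e^{-cd/L}$.

Every $\mathbf v\in\mathcal D$ satisfies $\langle\mathbf h-\mathbf z,\mathbf v\rangle\le\lambda f(\mathbf v)\le0$. If also $\mathbf v\in\mathcal H(\omega)$, then
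$$\omega\sum_b\|\mathbf v_b\|\le\langle\mathbf h,\mathbf v\rangle\le\langle\mathbf z,\mathbf v\rangle\le\max_b\|\mathbf z_b\|\sum_b\|\mathbf v_b\|.$$
On the event above, this forces $\mathbf v=\mathbf 0$. Lemma 3 and (6) complete the proof. ∎

### D. Proof of Theorem 2

Keep $\lambda,\gamma,\omega$ from Appendix C. The numbers $\eta\psi_{k,j}^2$ are at most $\mu^2/q$. By F3 and a union bound, with probability at least $1-1/N$,
$$\eta\sum_{j\in B_b}\psi_{k,j}^2\le1+\gamma\quad\text{for all }k,b.$$
Fix such a partition. For $\boldsymbol\tau\in\mathbb R^\eta$, let $\mathbf h(\boldsymbol\tau)$ have blocks $\tau_b\mathbf h_b$, and put
$$\mathbf g(\boldsymbol\tau)=\sqrt{\eta/(1+\gamma)}\,\mathbf\Psi\mathbf h(\boldsymbol\tau).$$
Each entry of $\mathbf g(\boldsymbol\tau)$ is a centered Gaussian of variance at most $\|\boldsymbol\tau\|^2$. For $\|\boldsymbol\tau\|\le1$ and an independent standard Gaussian $\mathbf g'$, define
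$$Z(\boldsymbol\tau)=\Big(\mathbb E_{\mathbf g'}\operatorname{dist}^2\big(\mathbf g(\boldsymbol\tau)+\sqrt{1-\|\boldsymbol\tau\|^2}\,\mathbf g',\ \lambda\mathcal W\big)\Big)^{1/2}.$$
Then $Z(\mathbf 0)=\sqrt{M_*}$, and $Z(\boldsymbol\tau)\ge\operatorname{dist}(\mathbf g(\boldsymbol\tau),\lambda\mathcal W)$ by Jensen's inequality.

Suppose that $\boldsymbol\tau,\boldsymbol\tau'$ have disjoint supports and $\|\boldsymbol\tau+\boldsymbol\tau'\|\le1$. Condition on the $\mathbf h_b$ with $\tau_b\ne0$. The squared distance to the box $\lambda\mathcal W$ is a sum of convex functions of single coordinates. Its mean under a centered Gaussian perturbation thus depends only on the coordinate variances, and is nondecreasing in each. Consequently, $Z(\boldsymbol\tau+\boldsymbol\tau')$ has conditional mean at most $Z(\boldsymbol\tau)$. It is also $\sqrt\eta\,\|\boldsymbol\tau'\|_\infty$-Lipschitz in the remaining blocks of $\mathbf h$. By F1, for each integer $m\ge1$,
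$$Z(\boldsymbol\tau+\boldsymbol\tau')\le Z(\boldsymbol\tau)+\|\boldsymbol\tau'\|_\infty\sqrt{20\,\eta m\log N}\tag{8}$$
except with probability $N^{-10m}$.

Let $\mathcal G$ be the set of nonnegative vectors in $N^{-2}\mathbb Z^\eta$ of norm at most one. At most $N^{4m}$ of them have $m$ or fewer nonzero entries. Therefore, except with probability $\sum_mN^{-2m}\le1/N$, (8) holds for all $m$ and all admissible pairs of such vectors.

Given $\boldsymbol\tau\in\mathcal G$, sort its entries as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$. Add them in groups of ranks $2^l,\dots,2^{l+1}-1$, using (8) with $m=2^l$. There are at most $1+\log_2\eta$ groups, and $\sum_l2^l\tau_{(2^l)}^2\le2$. By Cauchy–Schwarz,
$$\operatorname{dist}(\mathbf g(\boldsymbol\tau),\lambda\mathcal W)\le\sqrt{M_*}+C_0\sqrt\eta\log N\quad\text{for all }\boldsymbol\tau\in\mathcal G,\tag{9}$$
where $C_0$ is absolute.

Suppose now that $\mathbf v\in\mathcal D\cap\mathcal H(\omega)$ is a unit vector. Let $\tau_b$ be $\|\mathbf v_b\|$ rounded down to a multiple of $N^{-2}$. Then $\sum_b\tau_b\|\mathbf v_b\|\ge1-1/N$, and
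$$\sqrt{\frac{1-2\gamma}{1+\gamma}\,M}\,\Big(1-\frac1N\Big)\le\langle\mathbf g(\boldsymbol\tau),\mathbf\Psi\mathbf v\rangle\le\operatorname{dist}(\mathbf g(\boldsymbol\tau),\lambda\mathcal W).$$
The first inequality uses $\mathbf v\in\mathcal H(\omega)$ and the second uses $\mathbf v\in\mathcal D$. Divide by $\sqrt M=\sqrt{\eta d}$. By (7), this contradicts (9) when $N>d\ge C\log^2N$ with $C$ large. Finally, the error term in Lemma 3 is at most $1/N$. ∎

### E. Proof of Theorem 3

The function $J=J_\kappa$ is strictly convex, with $J(0)=1$ and continuous derivative
$$J'(\lambda)=2\kappa\lambda-2(1-\kappa)\mathbb E(|g|-\lambda)_+ .$$
Since $J'(0)<0$, the derivative vanishes at the minimizer. Take $\lambda$ slightly above the minimizer and $\gamma>0$ small, so that $J(\lambda)<1$ and
$$\zeta:=J'(\lambda)/4>0,\qquad p:=J(\lambda)-2\lambda\zeta>0,\qquad p^2/J(\lambda)>\rho+2\gamma.\tag{10}$$
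In this proof, set $L=\log q$, $\omega^2=d+2\gamma q$, and
$$\mathcal V=\{\mathbf v:\|\mathbf v\|^2\le N,\ \|\mathbf v\|_\infty\le L,\ f(\mathbf v)\le-\zeta N\}.$$
This set is compact and convex, and it excludes $\mathbf 0$. Limits of random variables below are in probability.

*Step 1: Circular cones.* Take $\mathbf z$ from (4) with the present $\lambda$. The law of large numbers gives $\|\mathbf z\|^2/N\to J(\lambda)$ and $f(\mathbf z)/N\to-2\zeta$. Since $\langle\mathbf h-\mathbf z,\mathbf z\rangle=\lambda f(\mathbf z)$, we also have $\mathbb E\langle\mathbf h,\mathbf z\rangle/N\to p$.

Let $\mathbf u$ be any of $\mathbf h$, $\mathbf z$ and $\mathbf h-\mathbf z$. Given the partition, $\|\mathbf u_b\|$ has bounded variance by F1 and F2. By (5) and F3, $\sum_{j\in B_b}\mathbb Eu_j^2$ has variance $O(q)$. Hence $\|\mathbf u_b\|^2/q-\mathbb E\|\mathbf u\|^2/N\to0$. By polarization, for any one block,
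$$\|\mathbf z_b\|^2/q\to J(\lambda),\qquad\langle\mathbf h_b,\mathbf z_b\rangle/q\to p.\tag{11}$$

Each $z_j$ has bounded mean and is a unit-norm combination of independent variables with bounded fourth moments. So $\mathbb Ez_j^4\le C$. Set the entries of $\mathbf z$ exceeding $L$ in magnitude to zero. The mean squared change is $O(L^{-2})$ per entry, so (11) still holds. By (10), each block now violates its constraint in $\mathcal H(\omega)$ with the same probability $o(1)$.

Set the violating blocks to zero as well. The result $\mathbf v$ lies in $\mathcal H(\omega)$ and has $\|\mathbf v\|\le\|\mathbf z\|$. Cauchy–Schwarz and the fourth-moment bound give $\mathbb E\|\mathbf v-\mathbf z\|^2=o(N)$. As $f$ is $\sqrt N$-Lipschitz, $\mathbf v\in\mathcal V$ with probability $1-o(1)$.

*Step 2: Gaussian blocks.* Suppose temporarily that the $\mathbf A_b$ are standard Gaussian. If $\delta(\mathcal T)\ge d+\gamma q$, then $\ker\mathbf A_b$ meets $\mathcal T$ with probability at least $1-4e^{-cq}$ by F5. Otherwise, the $b$-th factor of $\mathcal H(\omega)$ meets $\mathcal T$ with probability at most $e^{-cq}$ by F1.

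Apply Lemma 2 to the cone generated by $\mathcal V$, now passing from circular cones to kernels. Since $\eta e^{-cq}\to0$, the kernel for Gaussian blocks contains a point of $\mathcal V$ with probability $1-o(1)$.

*Step 3: Bernoulli blocks.* We use Lindeberg's method with a soft minimum, as in [10] and [22]. All bounds are uniform in the signs and the partition. On the event that $\mathcal V$ is empty, which has probability $o(1)$, replace it by $\{\mathbf 0\}$.

Let $\Gamma(\mathbf v)=q^{-1}\sum_b\|\mathbf A_b\mathbf v_b\|^2$. Choose a $1/L$-net $\mathcal V_0\subseteq\mathcal V$ in the $l_\infty$-norm, with $|\mathcal V_0|\le(2L^2+1)^N$.

For Gaussian blocks, on the event of Step 2, we have $\min_{\mathcal V_0}\Gamma\le L^{-2}\sum_b\|\mathbf A_b\|^2$. The right side has mean $O(N/L^2)$. Off that event, use Cauchy–Schwarz and $\mathbb E\Gamma(\mathbf v)^2\le3N^2$ for a fixed $\mathbf v\in\mathcal V_0$. Thus
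$$\mathbb E\min_{\mathcal V_0}\Gamma=o(N).\tag{12}$$

The function $F=-L^{-1}\log\sum_{\mathbf v\in\mathcal V_0}e^{-L\Gamma(\mathbf v)}$ differs from this minimum by at most $L^{-1}\log|\mathcal V_0|=o(N)$. Consider a row $\mathbf a$ of $\mathbf A_b$, and write $\Gamma=\Gamma_0+Y^2$ with $Y=\langle\mathbf a,\mathbf v_b\rangle/\sqrt q$. Let $\mathbb E_\Gamma$ denote the average over $\mathcal V_0$ with weights proportional to $e^{-L\Gamma}$. Differentiating in $a_j$ gives $\Gamma'=2Yv_j/\sqrt q$, $\Gamma''=2v_j^2/q$, and
$$F'''=-3L\operatorname{Cov}_\Gamma(\Gamma',\Gamma'')+L^2\,\mathbb E_\Gamma(\Gamma'-\mathbb E_\Gamma\Gamma')^3 .$$
Therefore $|F'''|\le CL^5q^{-3/2}(1+\mathbb E_\Gamma|Y|^3)$.

By association, $\mathbb E_\Gamma|Y|^3\le\mathbb E_{\Gamma_0}|Y|^3$, and the weights on the right do not involve $\mathbf a$. Suppose that $a_j=x$ and that the other entries are independent Gaussian or Bernoulli variables. Then the mean of $\mathbb E_{\Gamma_0}|Y|^3$ is at most $CL^3(1+|x|^3)$.

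The two distributions have the same first two moments. By Taylor's formula, replacing one entry changes $\mathbb EF$ by $O(L^8q^{-3/2})$. Replacing all $Mq$ entries changes it by $O(NL^8q^{-1/2})=o(N)$. Hence (12) holds for Bernoulli blocks too.

*Step 4: An exact kernel vector.* By (12) and Markov's inequality, with probability $1-o(1)$ some $\mathbf v\in\mathcal V$ has $\Gamma(\mathbf v)=o(N)$. Let $\mathbf v'$ be its projection onto $\ker\mathbf\Phi$. If $n_0$ blocks violate the singular value bound of F6, then
$$\|\mathbf v-\mathbf v'\|^2\le C\,\Gamma(\mathbf v)+L^2q\,n_0 .$$
The last term has mean at most $2NL^2e^{-cq}=o(N)$. Thus $f(\mathbf v')\le-\zeta N+o(N)<0$ with probability $1-o(1)$, and decryption fails. ∎
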